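# How Many Assets Make an Efficient Portfolio First-Order Dominated by Chance? The Threshold in a Single-Index Market with Normal Residuals

Claude

*Autonomous unpublished manuscript*

The first-order stochastic dominance (FSD) test of Kuosmanen (2004) rejects a portfolio whenever some marketed portfolio dominates it in the sample. This paper determines, up to constant factors, how many assets it takes for a truly efficient benchmark to be rejected by chance. The setting is a single-index market with zero alphas, normal residuals, and $T$ independent states. The benchmark return has a positive mean, a finite moment of order above two, and a log-density with bounded second derivative. The critical number of assets, counted by the rank of the residual covariance matrix, solves a scalar equation in the benchmark density. It has order $(T\log T)^{1/3}$ for a normal benchmark and $T^{(\nu+2)/(3\nu+2)}$ for a Student $t$ benchmark with $\nu>2$ degrees of freedom. Below a constant multiple of this number, the rejection probability tends to zero under any portfolio constraints. Above a larger multiple, it tends to one if short sales are free, and also without short sales if betas equal one and residuals are i.i.d. across assets.

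*Key words:* stochastic dominance; portfolio efficiency; Type I error; phase transition; Gaussian noise stability

## 1. Introduction

Kuosmanen (2004) showed that the return profiles dominating a benchmark by FSD form a union of orthants, one for each ordering of the $T$ states. Taking the convex hull gives the corresponding set for second-order dominance (SSD). His tests check whether the market set meets these dominating sets.

The tests are exact for the empirical distribution, but the sample is random. Every additional asset is another opportunity to construct a portfolio that dominates by luck. Kuosmanen (2004, §§5 and 7) called for a better understanding of the trade-off between assets and states, and of how FSD performs relative to SSD. We ask the following question: *if the benchmark is truly efficient, how many assets does it take for the market set to reach its FSD dominating set?*

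We answer it for a single-index market with zero alphas and normal residuals, under smoothness and moment conditions on the benchmark density $f$. Let $\ell$ and $K$ solve

$$K=T\ell^2=\int_{\mathbb R}\min\{1/\ell,\;Tf(x)\}\,dx. \tag{1}$$

With free short sales, the Type I error moves from zero to one as the number of assets passes from $c_0K$ to $C_0K$, where $c_0$ and $C_0$ depend only on $f$. For normal returns, $K$ has order $(T\log T)^{1/3}$. For Student $t$ returns it is a higher power of $T$, so heavy tails protect the benchmark from false rejection. The threshold is far above the logarithmic one for SSD, and far below the linear one for state-by-state dominance (§4.3).

Sampling error in dominance analysis has been studied by simulation (Kroll and Levy 1980, Nelson and Pope 1991, Post 2003) and by limit theory for a fixed number of assets (Scaillet and Topaloglou 2010, Linton et al. 2014). Arvanitis et al. (2024) let the number of assets grow, but study sparse spanning under SSD. We know of no earlier result that locates the threshold for the FSD test.

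Three strands of probability theory are related. First, Wendel (1962) and Kabluchko et al. (2017) determine when a random subspace meets certain convex cones. Their results settle the two other criteria just mentioned, but do not apply to the nonconvex FSD set. Second, Bickel et al. (2018), Montanari and Zhou (2022), and Bartl and Mendelson (2026) study the empirical distributions of projections of a random point cloud. They describe these distributions up to an approximation error, whereas we need the exact ordering of two distributions that converge to each other. Third, our existence proof uses Neeman's (2014) extension of the noise stability inequalities of Borell (1985) and Isaksson and Mossel (2012). The cube root arises from a balance between quadratic drift and local noise, as it does in Kim and Pollard (1990).

Section 2 sets out the model. Section 3 describes the dominating set near the benchmark. Section 4 states the threshold theorem, and §5 concludes. Proofs are in Appendix 1, and Appendix 2 solves (1) for three distributions.

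## 2. Preliminaries

Let $y=(y_1,\dots,y_T)$ be the benchmark's profile of excess returns. Write $x\succeq y$ if, after both vectors are sorted, each element of $x$ is at least the corresponding element of $y$. Equivalently, the empirical distribution function of $x$ nowhere exceeds that of $y$, or

$$\sum_t[\psi(x_t)-\psi(y_t)]\ge0\quad\text{for every nondecreasing }\psi. \tag{2}$$

**Definition 1** (Kuosmanen 2004). For a market set $\Psi\subset\mathbb R^T$ containing $y$, the *FSD inefficiency* of $y$ is

$$\theta_1(y)=\sup\Big\{\frac1T\sum_t(x_t-y_t):\ x\in\Psi,\ x\succeq y\Big\}.$$

The FSD test rejects efficiency when $\theta_1(y)>0$.

**Assumption 1.** The $y_t$ are independent draws from a positive, twice continuously differentiable density $f$ with $|(\log f)''|\le B<\infty$. Moreover, $\mathbb Ey_1>0$ and $\mathbb E|y_1|^p<\infty$ for some $p>2$.

Normal, logistic, and Student $t$ densities with $\nu>2$ qualify when centered at a positive mean. We write $s=f'/f$.

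**Assumption 2.** Residual risk is described by a $T\times n$ matrix $Z$ of independent standard normal variables, independent of $y$. Its rows are denoted by $Z_t$.

We use a large and a small market set. For fixed $\sigma>0$, let

$$\Psi_n^+=\{(1+b)y+Z\lambda:\ b\in\mathbb R,\ \lambda\in\mathbb R^n\},\qquad
\Psi_n^-=\Big\{y+Z\lambda:\ \lambda\ge0,\ \sum_i\lambda_i\le\sigma\Big\}.$$

The first permits any leverage and any short position. The second consists of the long-only portfolios of the benchmark and $n$ assets, each equal to the benchmark plus independent noise of variance $\sigma^2$.

**Lemma 1.** *There is a utility function $v$ with bounded $v'>0$, continuous $v''<0$, and $\mathbb E[y_1v'(y_1)]=0$. The benchmark uniquely maximizes its expectation among the returns $(1+b)y_1+Z_1\lambda$.*

*Proof.* Take $v'(x)=a+1/(1+e^{\alpha x})$. As $\alpha\to\infty$, $\mathbb E[y_1/(1+e^{\alpha y_1})]$ tends to $\mathbb E\min(y_1,0)<0$. Fix $\alpha>0$ that makes this expectation negative. Since $\mathbb Ey_1>0$, some $a>0$ gives $\mathbb E[y_1v'(y_1)]=0$. Expected utility is then strictly concave in $(b,\lambda)$ and has zero gradient at the origin. □

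Thus the benchmark is FSD and SSD efficient in the population, and every rejection is a Type I error.

Assumptions 1 and 2 hold throughout. The letters $c,C$ denote positive constants that depend only on $f$ and may change between occurrences. Inequalities are asserted for large $T$, and "w.h.p." means with probability tending to one as $T\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for standard Gaussian measure on $\mathbb R^T$, and $\varphi,\Phi,\bar\Phi=1-\Phi$ for the standard normal density, distribution function, and tail.

## 3. The Dominating Set Near the Benchmark

**Definition 2.** The *critical tracking error* $\ell$ and the *critical dimension* $K$ are the positive solution of (1).

The solution exists and is unique, because the integral in (1) is positive, continuous, nonincreasing in $\ell$, and at most $T$.

The following heuristic motivates the definition. Adding noise of size $\varepsilon$ to $y$ creates two obstacles to dominance. The noise spreads the distribution, and luck offsets this with probability about $e^{-CT\varepsilon^2}$. The noise also reshuffles observations within each cell of width $\varepsilon$, and the outcome must be favorable in every occupied cell. There are about $\int\min\{1/\varepsilon,Tf\}$ such cells. Equation (1) balances the two costs.

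**Lemma 2.** *Let $w(x)=\min\{1,(T\ell f(x))^{-1/2}\}$.*

*(a) For some $\kappa>0$, $cT^{1/3}\le K\le T^{1/2-\kappa}$. In particular, $\ell\le T^{-1/4}$.*

*(b) The density $f$ is bounded, $\mathbb Es(y_1)^2<\infty$, and $|s(x)|\le C\sqrt{\log T}$ wherever $f(x)\ge1/T$.*

*(c) We have $T\,\mathbb Ew(y_1)^2=K$, and $\log w$ is Lipschitz with constant $C\sqrt{\log T}$. Hence $w(x')^2\le2w(x)^2$ whenever $|x-x'|\le1/\log T$.*

*Proof.* See Appendix 1.

The first theorem bounds the chance that a single noisy copy of the benchmark dominates it.

**Theorem 1.** *W.h.p. over $y$,*

$$\gamma\{g\in\mathbb R^T:\ y+\ell g\succeq y\}\ge e^{-CK}.$$

*Proof.* See Appendix 1.

Without reordering of states, this probability would be $2^{-T}$. The permutations in Kuosmanen's test reduce the exponent from order $T$ to at most order $K$. The next lemma converts the exponent into a number of assets, with no convexity requirement.

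**Lemma 3.** *Let $A\subset\mathbb R^T$ be closed with $\gamma(A)\ge e^{-L}$, where $L>0$. Let $m\ge8\pi L$ be an integer and $n\ge2m$. With probability at least $1-e^{-m/(8\pi)}$, there is a vector $u$, with $m$ entries equal to $m^{-1/2}$ and the others zero, such that $Zu\in A$.*

*Proof.* See Appendix 1.

In the other direction, dominating portfolios must lie close to the benchmark.

**Lemma 4.** *Suppose $n/\log T\to\infty$ and $n/\sqrt T\to0$, and put $\rho=\sqrt{n/T}$. There is $C_1$, depending only on $f$, such that w.h.p. every $(b,\lambda)$ with $(1+b)y+Z\lambda\succeq y$ satisfies*

$$|\lambda|\le C_1\rho,\qquad |b|\le C\rho|\lambda|.$$

*Moreover, w.h.p. $\theta_1(y)\le Cn/T$ for every $\Psi\subset\Psi_n^+$.*

*Proof.* See Appendix 1.

## 4. Statistical Size of the FSD Test

### 4.1. The Threshold

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $0<c_0<C_0$, depending only on $f$, with the following properties.*

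*(i) If $n\le c_0K$ and $\Psi\subset\Psi_n^+$, then w.h.p. $\theta_1(y)=0$.*

*(ii) If $n\ge C_0K$ and $\Psi\supset\Psi_n^-$, then w.h.p. $\theta_1(y)\ge K/T>0$.*

*Proof.* See Appendix 1.

The threshold therefore has the same order for every market set between $\Psi_n^-$ and $\Psi_n^+$. The portfolio found in (ii) is simple: it moves a vanishing fraction of wealth from the benchmark to an equally weighted basket of order $K$ assets. By Lemma 4, the gain $K/T$ has the right order for these market sets when $n$ is a fixed large multiple of $K$. Table 1 lists the orders derived in Appendix 2.

**Table 1. Order of the Critical Dimension**

| Benchmark distribution | Order of $K$ |
|---|---|
| Normal | $T^{1/3}(\log T)^{1/3}$ |
| Logistic | $T^{1/3}(\log T)^{2/3}$ |
| Student $t$, $\nu>2$ | $T^{(\nu+2)/(3\nu+2)}$ |

### 4.2. Single-Index Markets

Suppose the benchmark is traded together with $N$ assets whose excess returns are

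$$Y_{ti}=\beta_iy_t+e_{ti}.$$

The vectors $e_t$ are independent $\mathcal N(0,\Sigma)$ draws, independent of $y$. Both $\beta$ and $\Sigma$ may vary with $T$. A jointly normal market whose tangency portfolio is the benchmark has this form.

**Corollary 1.** *Let $y$ satisfy Assumption 1, and let $n$ be the rank of $\Sigma$.*

*(i) If $n\le c_0K$, the Type I error of the FSD test tends to zero under any portfolio constraints that admit the benchmark.*

*(ii) If $n\ge C_0K+1$, it tends to one when the budget is the only constraint. It also tends to one when short sales are prohibited, provided all $\beta_i=1$ and $\Sigma=\sigma^2I$ for a fixed $\sigma>0$.*

*Proof.* Write the residual matrix as $ZF^\top$, where $F$ is $N\times n$ of rank $n$. Placing weights $\xi$ on the assets and the remaining wealth in the benchmark gives

$$\big(1+(\beta-\mathbf 1)^\top\xi\big)y+ZF^\top\xi\in\Psi_n^+.$$

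This proves (i). As $\xi$ ranges over the vectors orthogonal to $\beta-\mathbf 1$, $F^\top\xi$ fills a subspace of dimension at least $n-1$. After a rotation of $Z$, the unconstrained market set thus contains $\Psi_{n-1}^-$. In the long-only case, the market set is $\Psi_n^-$. □

### 4.3. Comparison with Other Criteria

For the market $\{y+Z\lambda:\lambda\in\mathbb R^n\}$ with $n<T$, two other thresholds follow directly from known theorems.

State-by-state dominance requires $Z_t\lambda\ge0$ for all $t$ and some $\lambda\ne0$. By Wendel (1962), this becomes likely at $n\approx T/2$.

For SSD, convexity lets us take $\lambda$ so small that the ranking of states is unchanged. Sort the rows of $Z$ by increasing $y_t$. Dominance then means that some $\lambda\neq0$ has a nonnegative inner product with every partial sum of the rows. Up to a null event, this says that the convex hull of a Gaussian random walk omits the origin. Kabluchko et al. (2017) locate that transition at $n\approx\frac12\log T$.

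Combined with Theorem 2(i), this shows that for $\log T\le n\le c_0K$ the benchmark w.h.p. fails the SSD test and passes the FSD test.

## 5. Concluding Remarks

In our model, the uncorrected FSD test has vanishing Type I error for a number of assets that grows as a power of $T$. Equation (1) identifies the power and the logarithmic factor. Evidence about the size of the SSD test should therefore not be carried over to FSD.

The results have limits. We have not computed $c_0$ and $C_0$ or shown that they can be taken close to each other, so the theorem gives no numerical verdict for a sample of, say, 60 months. The proofs use normal residuals and independent states. It also remains open whether FSD optimality, the stronger property studied by Kopa and Post (2009), has the same threshold.

## Appendix 1. Proofs

We use symmetrization, the contraction principle, Gaussian concentration, and Bernstein's inequality as given in Boucheron et al. (2013), and the bounds on singular values of Gaussian matrices in Vershynin (2018). Harris's inequality states that increasing events are positively correlated under a product measure.

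**Proof of Lemma 2.** (a) Restricting the integral in (1) to $[0,1]$ gives $K\ge c\min\{1/\ell,T\}$. Since $\ell=\sqrt{K/T}$, this yields $K\ge cT^{1/3}$. Markov's inequality gives $K\le2x/\ell+CTx^{-p}$ for every $x>0$. Taking $x=K\ell/4$ yields $K\le CT^{(p+2)/(3p+2)}$, and this exponent is below $1/2$.

(b) Taylor's theorem gives $f(x+z)\ge f(x)\exp(s(x)z-Bz^2/2)$. Integrating over $z$,

$$f(x)\le\sqrt{B/(2\pi)}\,\exp\big(-s(x)^2/(2B)\big).$$

This proves the first and last claims. The second follows from $|s(x)|\le|s(0)|+B|x|$.

(c) We have $Tfw^2=\min\{1/\ell,Tf\}$. The derivative of $\log w$ is $-s/2$ where $T\ell f>1$, and zero almost everywhere else. Apply (b). □

The proof of Theorem 1 needs a standard maximal inequality.

**Lemma 5.** *Let $(a_t,a_t')$ be independent pairs of real random variables, let $I$ be an interval, and let $D(x)=\sum_t[1\{a_t\le x\}-1\{a_t'\le x\}]$. Call $t$ active if its term is nonzero for some $x\in I$. If the expected number of active indices is at most $k$, then*

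$$\Big\|\sup_{x\in I}|D(x)-\mathbb ED(x)|\Big\|_4\le C\sqrt{k+1}.$$

*Proof.* Symmetrize with independent signs $\epsilon_t$ and condition on the pairs. Only the $k'$ active indices contribute. As $x$ increases, the sum of $\epsilon_t1\{a_t\le x\}$ over them visits partial sums of a simple random walk, and likewise for $a_t'$. Doob's inequality bounds the conditional fourth moment of the supremum by $Ck'^2$. Finally, $\mathbb Ek'^2\le k^2+k$. □

**Proof of Theorem 1.** Let $g$ be standard normal in $\mathbb R^T$ and independent of $y$.

*Step 1: Reduction to cells.* Put $R=\log T$. For $j\in\mathbb Z$, define

$$I_j=[j\ell,(j+1)\ell),\qquad V_j=\{x:\operatorname{dist}(x,I_j)\le R\ell\},\qquad \mu_j=T\ell f(j\ell).$$

Each window $V_j$ is shorter than $1/\log T$. Call $j$ *dense* if $\mu_j>2$. By Lemma 2(c), a dense $j$ has $\mu_j/2\le T\ell f\le2\mu_j$ on $V_j$. Its cell contributes exactly 1 to the integral in (1), so there are at most $K$ dense indices.

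If $j$ is not dense, then $V_j\subset\mathcal X:=\{x:T\ell f(x)\le4\}$. Since $T\,\mathbb P(y_1\in\mathcal X)\le4K$, w.h.p. at most $5K$ observations lie in $\mathcal X$. Let $E_*$ be the event that $g_t\ge0$ for these observations and $g_t\ge-R$ for the others. Then w.h.p. $\mathbb P(E_*\mid y)\ge2^{-5K-1}$.

For dense $j$, set

$$D_j(x)=\sum_{t:\,y_t\in V_j}\big[1\{y_t\le x\}-1\{y_t+\ell g_t\le x\}\big],$$

and let $E_j=\{D_j\ge0\text{ on }I_j\}$ and $L_j=-\log\mathbb P(E_j\mid y)$.

On $E_*$, an observation outside $V_j$ cannot cross a point of $I_j$ downward. If $j$ is not dense, no observation can. Hence $E_*$ and all the $E_j$ together imply $y+\ell g\succeq y$. These events are increasing in $g$. By Harris's inequality, it suffices to show that w.h.p. $\sum_jL_j\le CK$. Here and below, sums over $j$ run over dense indices.

*Step 2: A bound for one cell.* Fix a dense $j$, and write $\mu=\mu_j$ and $\delta_t=\operatorname{dist}(y_t,I_j)/\ell$. Define

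$$k=\#\{t:y_t\in I_j\},\qquad \tilde k=\sum_{t:\,y_t\in V_j}e^{-\delta_t}.$$

Then $\mu/2\le\mathbb Ek\le2\mu$ and $\mathbb E\tilde k\le6\mu$. Since $\bar\Phi(\delta)\le e^{-\delta}$, the expected number of indices active in $D_j$ on $I_j$, given $y$, is at most $\tilde k$. This remains true if we change the means of those $g_t$ with $y_t\in I_j$. Put

$$Q=\sqrt\mu+\sup_{x\in I_j}\big|\mathbb E[D_j(x)\mid y]\big|+|k-\mathbb Ek|+|\tilde k-\mathbb E\tilde k|.$$

We claim that

$$L_j\le CQ^2/\mu. \tag{3}$$

Let $C_2\ge4$ be a large constant, and suppose first that $Q\le\mu/C_2$. Then $\mu/4\le k\le3\mu$ and $\tilde k\le7\mu$. Given $y$, let $\mathbb P'$ be the law of $g$ under which each $g_t$ with $y_t\in I_j$ has mean $h=C_2Q/\mu\le1$. For $x\in I_j$, each of these $k$ terms gains at least $\varphi(2)h$ in expectation. Thus

$$\mathbb E'D_j(x)\ge\big(C_2\varphi(2)/4-1\big)Q\quad\text{on }I_j.$$

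Because $Q\ge\sqrt\mu$, Lemma 5 and Markov's inequality give $\mathbb P'(E_j)\ge1/2$ once $C_2$ is large enough. The likelihood ratio has second moment $e^{h^2k}$, so Cauchy–Schwarz gives $\mathbb P(E_j\mid y)\ge\frac14e^{-h^2k}$. This proves (3) in the first case.

Now suppose $Q>\mu/C_2$. The event $E_j$ holds if $g_t>-\delta_t$ for all $y_t\in V_j$, since no term of $D_j$ is then negative on $I_j$. Therefore

$$L_j\le-\sum_{y_t\in V_j}\log\Phi(\delta_t)\le2\tilde k\le12\mu+2Q\le CQ^2/\mu.$$

*Step 3: Moments.* Let $s_j=\sup_{V_j}|s|$. For $x\in I_j$, pairing points symmetric about $x$ gives

$$|\mathbb ED_j(x)|\le T\ell\int_0^R\bar\Phi(a)\,|f(x-a\ell)-f(x+a\ell)|\,da+T\bar\Phi(R)\le C\mu\ell s_j+1.$$

Apply Lemma 5 unconditionally, taking $a_t'=a_t$ when $y_t\notin V_j$. By Jensen's inequality, $\sup_{I_j}|\mathbb E[D_j\mid y]-\mathbb ED_j|$ has $L^4$ norm at most $C\sqrt\mu$. The same bound holds for $k-\mathbb Ek$ and $\tilde k-\mathbb E\tilde k$, because $k$ and $\tilde k$ are sums of independent $[0,1]$-valued variables with total mean at most $6\mu$. Hence $\|Q\|_4\le C(\sqrt\mu+\mu\ell s_j)$, and (3) gives

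$$\|L_j\|_2\le C(1+\zeta_j),\qquad \zeta_j:=\mu_j\ell^2s_j^2.$$

Since $s$ is $B$-Lipschitz, $\zeta_j\le2T\ell^2\int_{I_j}(|s|+B)^2f$, and so $\sum_j\zeta_j\le CK$. Lemma 2(b) also gives $\zeta_j\le CK\ell\log T$. Consequently,

$$\sum_j\mathbb EL_j\le CK,\qquad \sum_j\operatorname{Var}L_j\le CK(1+K\ell\log T). \tag{4}$$

*Step 4: Concentration.* The variable $L_j$ depends only on the observations in $V_j$. Let $p_j=\mathbb P(y_1\in V_j)$, so that $p_j\le1/2$ and $\sum_jp_j\le CR$.

Suppose $V_i$ and $V_j$ are disjoint. Consider two functions of $y_1$, constant off $V_i$ and off $V_j$ respectively. After subtracting constants, call them $h_i,h_j$ and assume they vanish off their windows. Then $\operatorname{Cov}(h_i,h_j)=-\mathbb Eh_i\,\mathbb Eh_j$. Cauchy–Schwarz gives $(\mathbb Eh_i)^2\le\frac{p_i}{1-p_i}\operatorname{Var}h_i$, and likewise for $j$. Their correlation is therefore at most $2\sqrt{p_ip_j}$ in absolute value.

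For i.i.d. pairs $(U_t,U_t')$, the maximal correlation between the sequences $(U_t)$ and $(U_t')$ equals that of a single pair (Witsenhausen 1975). The same bound thus applies to $L_i$ and $L_j$. Each window meets at most $CR$ others, so

$$\operatorname{Var}\sum_jL_j\le CR\sum_j\operatorname{Var}L_j+2\Big(\sum_j\sqrt{p_j\operatorname{Var}L_j}\Big)^2\le CR\sum_j\operatorname{Var}L_j.$$

By (4) and Lemma 2(a), this is $o(K^2)$. Chebyshev's inequality completes the proof. □

**Proof of Lemma 3.** We use the following theorem of Neeman (2014). Let $X_1,\dots,X_k$ be jointly normal standard vectors in $\mathbb R^T$, with $\mathbb EX_iX_j^\top=m_{ij}I$ and all $m_{ij}\ge0$. If $O$ is measurable and $H$ is a half-space with $\gamma(H)=\gamma(O)$, then

$$\mathbb P(X_i\in O\ \forall i)\le\mathbb P(X_i\in H\ \forall i).$$

Arrange the first $2m$ coordinates in pairs. Let $u$ range over the $2^m$ vectors that put $m^{-1/2}$ on one coordinate of each pair and zero elsewhere. They are unit vectors with nonnegative inner products, so the theorem applies to the vectors $Zu$ and $O=A^c$. Choose $z$ with $\bar\Phi(z)=\gamma(A)$. Then $z\le\sqrt{2L}\le\frac12\sqrt{m/\pi}$, and

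$$\mathbb P(Zu\notin A\ \forall u)\le\mathbb P\Big(m^{-1/2}\sum_{i=1}^m\max(Z_{1,2i-1},Z_{1,2i})\le z\Big).$$

The random variable on the right is a 1-Lipschitz function of $Z_1$ with mean $\sqrt{m/\pi}$. Gaussian concentration bounds the probability by $e^{-m/(8\pi)}$. □

**Proof of Lemma 4.** Write $d_t=by_t+Z_t\lambda$. W.h.p.,

$$\max_t|Z_t|\le2\sqrt n,\qquad \|Z\|_{\rm op}\le2\sqrt T,\qquad |y|^2\le CT,\qquad \Big|\sum_ty_tv'(y_t)\Big|\le T\rho. \tag{5}$$

The first bound uses $\mathbb P(|Z_t|>2\sqrt n)\le e^{-n/2}$, and the last uses Lemma 1 and Chebyshev's inequality. Conditioning on $y$ shows that, for each fixed bounded function $h$, w.h.p.

$$\Big|\sum_th(y_t)Z_t\Big|\le2\|h\|_\infty T\rho. \tag{6}$$

We apply (6) to finitely many functions only.

W.h.p. the rows of $Z$ with $|y_t|\le1$ form a matrix with least singular value at least $c\sqrt T$, and $\sum_{|y_t|\le1}y_t^2\ge cT$. Bounding the cross term by (6), we get

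$$\sum_{|y_t|\le1}d_t^2\ge cT(b^2+|\lambda|^2)\quad\text{for all }(b,\lambda).$$

Let $U(b,\lambda)=\sum_t[v(y_t+d_t)-v(y_t)]$. On the sphere $b^2+|\lambda|^2=C_1^2\rho^2$, we have $|d_t|\le1$ whenever $|y_t|\le1$, because $\rho\sqrt n\to0$. Since $v$ is concave and $v''\le-c$ on $[-2,2]$,

$$U\le\sum_tv'(y_t)d_t-c\sum_{|y_t|\le1}d_t^2\le(CC_1-cC_1^2)T\rho^2.$$

Fix $C_1$ so that this is negative. As $U$ is concave and vanishes at the origin, it is negative outside the sphere too. By (2), a dominating pair therefore has $b^2+|\lambda|^2\le C_1^2\rho^2$.

Suppose such a pair has $b<0$. Fix a smooth, nonconstant, nondecreasing $\chi$ whose derivative is supported in $[1,2]$. W.h.p. $\sum_t\chi'(y_t)y_t\ge cT$. By (2), (5), and (6),

$$0\le\sum_t\chi'(y_t)d_t+C\sum_td_t^2\le-cT|b|+CT\rho(|b|+|\lambda|).$$

As $\rho\to0$, this gives $|b|\le C\rho|\lambda|$. For $b>0$, use a derivative supported in $[-2,-1]$.

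Finally, (5) and (6) with $h=1$ bound the mean of the $d_t$ by $C|b|+2\rho|\lambda|\le C\rho^2$. □

**Proof of Theorem 2(ii).** Given $y$, let $A$ be the closed set of $g$ such that $y+\ell g\succeq y$ and $T^{-1}\sum_tg_t\ge\ell$. Both conditions are increasing in $g$, and the second has probability $\bar\Phi(\sqrt K)\ge e^{-K}$. Theorem 1 and Harris's inequality give $\gamma(A)\ge e^{-C_3K}$ w.h.p., for a constant $C_3$.

Apply Lemma 3 conditionally on $y$, with $m=\lceil8\pi C_3K\rceil$. This is possible when $C_0=16\pi C_3+2$. W.h.p. we obtain $u$ with $Zu\in A$. The vector $\lambda=\ell u$ is nonnegative, and its entries sum to $\ell\sqrt m\le CK/\sqrt T\to0$. Hence $y+Z\lambda$ belongs to $\Psi_n^-$, dominates $y$, and raises the mean by at least $\ell^2=K/T$. □

**Proof of Theorem 2(i).** Adding columns only enlarges $\Psi_n^+$, so we may take $n=\lfloor c_0K\rfloor$ with $c_0\le1$. The constants below do not depend on $c_0$. By Lemma 2(a), Lemma 4 applies. Put $r=C_1\rho$, so that

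$$r/\ell=C_1\sqrt{n/K},\qquad r\sqrt n\le CT^{-\kappa}.$$

We construct about $K$ nondecreasing utility functions and show that every nonzero deviation allowed by Lemma 4 lowers at least one of them.

*Step 1: The utility functions.* Let $M(x)=\int_{-\infty}^x\min\{1/\ell,Tf\}$, which increases from 0 to $K$. Let $\omega(a)=\max\{0,\min(a,1-a)\}$ and $J=\lfloor K\rfloor$. Define

$$q_j(x)=w(x)\,\omega(M(x)-j+1),\qquad j=1,\dots,J.$$

At most one $q_j$ is nonzero at any point. Since $M'=Tfw^2$,

$$T\,\mathbb Eq_j(y_1)^2=\int\omega^2=1/12.$$

For $S\subset\{1,\dots,J\}$, let $q_S=\sum_{j\in S}q_j$, and let $\psi_S$ be an antiderivative of $q_S$. Lemma 2(c) and $M'\le1/\ell$ imply

$$0\le q_S\le w,\qquad |q_S'|\le2w/\ell\quad\text{a.e.} \tag{7}$$

*Step 2: The linear terms.* Let $G_j=\sum_tq_j(y_t)Z_t$, and write $a_-=\max(-a,0)$. We show that w.h.p.

$$\sum_j(G_ju)_-\ge cK-3\sqrt{nK}\quad\text{for all unit vectors }u. \tag{8}$$

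Put $\tau_j^2=\sum_tq_j(y_t)^2$ and $a_j=1-e^{-\tau_j^2}\le\min(1,\tau_j)$. Let $\pi_j=\mathbb E(1-e^{-q_j(y_1)^2})\ge1/(24T)$. Then $\mathbb Ea_j=1-(1-\pi_j)^T\ge1-e^{-1/24}$. For $i\ne j$, the identity $q_iq_j=0$ gives

$$\operatorname{Cov}(a_i,a_j)=(1-\pi_i-\pi_j)^T-(1-\pi_i)^T(1-\pi_j)^T\le0.$$

Chebyshev's inequality yields $\sum_ja_j\ge cK$ w.h.p.

Given $y$, we can write $G_j=\tau_j\Gamma_j$ with independent standard normal row vectors $\Gamma_j$. Consider

$$\Theta=\sup_{|u|=1}\sum_ja_j\big[(2\pi)^{-1/2}-(\Gamma_ju)_-\big].$$

Symmetrization and contraction give $\mathbb E[\Theta\mid y]\le2\sqrt{nJ}$. Also, $\Theta$ is $\sqrt J$-Lipschitz in $(\Gamma_j)$. Thus $\Theta\le3\sqrt{nJ}$ with probability at least $1-e^{-n/2}$. Since $(G_ju)_-\ge a_j(\Gamma_ju)_-$, (8) follows.

*Step 3: The nonlinear terms.* For $|\xi|\le r$ and $|u|=1$, define

$$H_{S,u}(\xi)=\sum_tX_t(\xi),\qquad X_t(\xi)=[q_S(y_t+Z_t\xi)-q_S(y_t)]\,Z_tu.$$

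We show that w.h.p.

$$\sup_{S,u,\xi}|H_{S,u}(\xi)|\le C\sqrt{nK}. \tag{9}$$

Let $W_t=2w(y_t)+1\{|Z_t|>2\sqrt n\}$. By Lemma 2(c), $w(y_t+Z_t\xi)\le W_t$ for all $|\xi|\le r$. The indicator has mean at most $e^{-n/2}\le T^{-2}$, so $T\,\mathbb EW_t^2\le CK$.

To bound the mean, integrate by parts, first in $Z_t$ and then in $y_t$:

$$\mathbb EX_t(\xi)=(\xi^\top u)\,\mathbb Eq_S'(y_t+Z_t\xi)=-(\xi^\top u)\,\mathbb E[q_S(y_t+Z_t\xi)s(y_t)].$$

These steps are valid because $q_S$ is bounded and Lipschitz, and $f,f'$ are integrable. Cauchy–Schwarz now gives

$$|\mathbb EH_{S,u}(\xi)|\le Cr\sqrt{TK}=C\sqrt{nK}.$$

To bound the fluctuations, note that (7) implies

$$|X_t(\xi)-X_t(\xi')|\le(2/\ell)\,W_t\,|Z_t(\xi-\xi')|\,|Z_tu|.$$

For each integer $k\ge2$, we have $W_t^k\le C^k\big(w(y_t)^2+1\{|Z_t|>2\sqrt n\}\big)$. A product of two standard normal variables has $k$th absolute moment at most $2^kk!$. Using independence for the term $w(y_t)^2$ and Cauchy–Schwarz for the indicator,

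$$\sum_t\mathbb E|X_t(\xi)-X_t(\xi')|^k\le k!\,K\,(C|\xi-\xi'|/\ell)^k.$$

Let $\bar H=H_{S,u}-\mathbb EH_{S,u}$. Bernstein's inequality gives, for $z>0$,

$$\mathbb P\Big(|\bar H(\xi)-\bar H(\xi')|>\frac{C|\xi-\xi'|}{\ell}\big(\sqrt{Kz}+z\big)\Big)\le2e^{-z}. \tag{10}$$

Take a $\frac12$-net of the unit sphere with at most $5^n$ points. For $i\ge1$, take a $2^{-i}r$-net $\mathcal N_i$ of the ball $|\xi|\le r$ with at most $(3\cdot2^i)^n$ points, and put $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$.

At level $i$, there are at most $2^J5^n(3\cdot2^i)^n\le e^{5iK}$ choices of a set $S$, a net vector $u$, and a link. Apply (10) to each with $z=6iK$. Outside an event of probability $2\sum_ie^{-iK}\to0$, every level-$i$ increment is at most $Ci2^{-i}Kr/\ell$. Since $\bar H(0)=0$, summing over levels and using continuity gives

$$|\bar H(\xi)|\le CKr/\ell\le C\sqrt{nK}$$

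throughout the ball. Linearity in $u$ extends this from the net to the sphere at the cost of a factor 2. This proves (9).

*Step 4: Conclusion.* Work on the event where (5), (8), (9), and the conclusion of Lemma 4 hold, and where $\sum_tw(y_t)^2\le2K$. The last condition holds w.h.p., since this sum has mean $K$ and variance at most $K$.

Suppose $x=(1+b)y+Z\lambda\succeq y$. If $\lambda=0$, Lemma 4 gives $b=0$, so $x=y$. Otherwise, let $u=\lambda/|\lambda|$ and $S=\{j:G_ju<0\}$. By (8) and (9),

$$\sum_t[\psi_S(y_t+Z_t\lambda)-\psi_S(y_t)]=|\lambda|\Big(\sum_{j\in S}G_ju+\int_0^1H_{S,u}(a\lambda)\,da\Big)\le|\lambda|\big(-cK+C\sqrt{nK}\big).$$

It remains to account for $b$. By Lemma 4 and (5),

$$|by_t|+|Z_t\lambda|\le Cn/\sqrt T\le1/\log T.$$

Hence (7) and Lemma 2(c) give

$$\sum_t|\psi_S(x_t)-\psi_S(y_t+Z_t\lambda)|\le2|b|\sum_tw(y_t)|y_t|\le C\rho|\lambda|\sqrt{KT}=C|\lambda|\sqrt{nK}.$$

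Adding the two bounds,

$$\sum_t[\psi_S(x_t)-\psi_S(y_t)]\le|\lambda|K\big(-c+C\sqrt{c_0}\big).$$

For small $c_0$ this is negative, which contradicts (2). Thus $y$ is the only profile $x\in\Psi_n^+$ with $x\succeq y$, and $\theta_1(y)=0$. □

## Appendix 2. Three Examples

Write $\asymp$ for equality up to constant factors, and let $\Lambda(a)=\int\min\{1,af(x)\}\,dx$. Equation (1) reads $T\ell^3=\Lambda(T\ell)$, or

$$K=T^{1/3}\Lambda\big(\sqrt{TK}\big)^{2/3}.$$

By Lemma 2(a), $\log\sqrt{TK}\asymp\log T$.

**Example 1: Normal Returns.** For large $a$, the set $\{af\ge1\}$ is an interval of length $\asymp\sqrt{\log a}$. Its complement contributes a bounded amount to $\Lambda(a)$. Hence $K\asymp(T\log T)^{1/3}$.

**Example 2: Logistic Returns.** The interval has length $\asymp\log a$, and its complement again contributes a bounded amount. Hence $K\asymp T^{1/3}(\log T)^{2/3}$.

**Example 3: Student $t$ Returns.** Here $f(x)\asymp(1+|x|)^{-\nu-1}$, so $\Lambda(a)\asymp a^{1/(\nu+1)}$. Then $K^3\asymp T(TK)^{1/(\nu+1)}$, which gives $K\asymp T^{(\nu+2)/(3\nu+2)}$. The exponent approaches $1/3$ as $\nu\to\infty$ and $1/2$ as $\nu\downarrow2$.

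## References

Arvanitis, S., O. Scaillet, N. Topaloglou. 2024. Sparse spanning portfolios and under-diversification with second-order stochastic dominance. Working paper.

Bartl, D., S. Mendelson. 2026. On the structure of marginals in high dimensions. arXiv:2603.17291.

Bickel, P. J., G. Kur, B. Nadler. 2018. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* **115** 9151–9156.

Borell, C. 1985. Geometric bounds on the Ornstein-Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* **70** 1–13.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press, Oxford, U.K.

Isaksson, M., E. Mossel. 2012. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.* **189** 347–396.

Kabluchko, Z., V. Vysotsky, D. Zaporozhets. 2017. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* **27** 880–918.

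Kim, J., D. Pollard. 1990. Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Kopa, M., T. Post. 2009. A portfolio optimality test based on the first-order stochastic dominance criterion. *J. Financial Quant. Anal.* **44** 1103–1124.

Kroll, Y., H. Levy. 1980. Sampling errors and portfolio efficient analysis. *J. Financial Quant. Anal.* **15** 655–688.

Kuosmanen, T. 2004. Efficient diversification according to stochastic dominance criteria. *Management Sci.* **50** 1390–1406.

Linton, O., T. Post, Y.-J. Whang. 2014. Testing for the stochastic dominance efficiency of a given portfolio. *Econometrics J.* **17** S59–S74.

Montanari, A., K. Zhou. 2022. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

Neeman, J. 2014. A multidimensional version of noise stability. *Electron. Commun. Probab.* **19**. arXiv:1307.8082.

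Nelson, R. D., R. Pope. 1991. Bootstrapping insights into empirical applications of stochastic dominance. *Management Sci.* **37** 1182–1194.

Post, T. 2003. Empirical tests for stochastic dominance efficiency. *J. Finance* **58** 1905–1931.

Scaillet, O., N. Topaloglou. 2010. Testing for stochastic dominance efficiency. *J. Bus. Econom. Statist.* **28** 169–180.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press, Cambridge, U.K.

Wendel, J. G. 1962. A problem in geometric probability. *Math. Scand.* **11** 109–111.

Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.
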